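# Generators versus bits in time-invariant zonotopic quantization for remote state estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The set-based dynamic quantizer of Li and Chong encloses a reachable zonotope in a box at every transmission. We ask how many bits this enclosure costs, and how many are recovered by keeping more generators. We consider time-invariant schemes with $p$ fixed generator directions, which quantize each generator coefficient uniformly and propagate its range through absolute values. Fix $r$, and consider plants of order $n$ whose sampled dynamics are observable from $r$ outputs. We prove that, in the worst case, the best such scheme exceeds the bound of the data-rate theorem by $\Theta(n^3/p^2+\log n)$ bits per transmission. Boxes can therefore waste a number of bits proportional to $n$ in every coordinate system. With $n^{3/2}$ generators, the worst-case waste is $(r/2+o(1))\log_2 n$ bits, and further generators do not improve this leading term. The results concern boundedness of the quantization ranges, not their size.

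## I. Introduction

A remote estimator that is fed through a digital channel can only keep track of a set of possible states. The plant dynamics enlarge this set, and each packet shrinks it. For a linear plant with sampled state matrix $\Lambda$, the data-rate theorem [1], [2] identifies the break-even point:
$$h(\Lambda):=\sum_{i}\log_2\max\{1,|\lambda_i(\Lambda)|\}$$
bits per transmission. The classical schemes that approach this rate use time-varying coordinates and bit allocations.

Li and Chong [3] proposed a time-invariant alternative. Their encoder divides each side of a box into $N$ parts, propagates the selected cell as a zonotope, and encloses the result in a new box. The quantization error is bounded if the entrywise absolute value of $\Lambda$ has spectral radius less than $N$. Returning to a box keeps the number of generators at $n$. The price of this economy in bits is not addressed in [3], and we have not found it elsewhere.

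The closest results concern a single quantized signal. The no-overload condition for error-feedback quantizers is an $\ell_1$ bound on a filter [4]. Interval propagation for autoregressive plants leads to a similar test on a companion matrix [5]. For filters of unlimited length, minimizing the number of levels is the interpolation problem behind Schäffer's matrix inequality [6], [7]. Its worst-case value has order $\sqrt n$ [8], [9]; see [10] for the asymptotic constant. These results do not determine the best rate for a given number of generators, and their lower bounds do not cover several quantized signals.

In this paper, we allow the scheme of [3] any $p\ge n$ fixed generator directions and a separate number of levels for each. For plants whose sampled dynamics are observable from a fixed number $r$ of outputs, we obtain:

1. A design that uses at most $h(\Lambda)+\frac r2\log_2 n+O(1+n^3/p^2)$ bits per transmission.
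2. Plants for which every design needs $h(\Lambda)+\Omega(n^3/p^2)$ bits, even if fractional numbers of levels are allowed.
3. Plants for which every design needs $h(\Lambda)+\frac r2\log_2 n-O(\log\log n)$ bits, however many generators it keeps or quantizes.

Section II fixes notation, and Section III states the problem and the main theorem. Section IV constructs the design. Section V proves the lower bounds and compares the design with simpler ones. Section VI gives an example, and Section VII concludes. Three technical proofs are in the Appendix.

## II. Preliminaries

### A. Notations

- For a vector or matrix $X$, $|X|$ is its entrywise absolute value. The relation $\le$ is entrywise, and $\preceq$ is the semidefinite order.
- $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. The spectral radius is $\varrho(X)$, and the singular values are $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$.
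- The imaginary unit is $\mathrm i$.
- $c$ and $C$ denote positive absolute constants, which may change from line to line.
- A real matrix $\Lambda$ is *cyclic* if $g,\Lambda g,\Lambda^2g,\dots$ span the space for some real vector $g$.

### B. Set representations

A matrix $G\in\mathbb R^{n\times p}$, a center $x_c$ and a range vector $L\ge0$ define the zonotope $\{x_c+G\xi:|\xi|\le L\}$. The columns of $G$ are its *generators*. The *weight* of a linear combination is the sum of the absolute values of its coefficients.

Let $0<\epsilon\le1/8$ and $q:=\lceil2/\sqrt\epsilon\rceil$. The *fan* of $v\in\mathbb C^n$ consists of the $q$ real vectors $\operatorname{Re}(e^{\mathrm i\pi j/q}v)$, $0\le j<q$. Fans have two properties.

**(F1)** For $a\in\mathbb C$, the vector $\operatorname{Re}(av)$ is a real combination of the fan of $v$ with weight at most $|a|/(1-\epsilon/2)$. Indeed, the polygon with vertices $\pm e^{\mathrm i\pi j/q}$ has inradius $\cos(\pi/(2q))\ge1-\epsilon/2$.

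**(F2)** Let $\Lambda$ be real and $\Lambda v=\zeta v+\tau v'$, with $|\zeta|\le1-\epsilon$ and $|\tau|\le\epsilon/4$. By (F1), $\Lambda$ maps each member of the fan of $v$ to a combination of the fans of $v$ and $v'$ with weight less than $1$. If $v'$ is real, it can replace its own fan.

Representing a complex pole by a regular polygon is a standard device in positive realization theory [11].

## III. Problem setup and approach

### A. Setup and plant

As in [3], a local observer estimates the state of a linear plant with state matrix $A\in\mathbb R^{n\times n}$, bounded input and bounded disturbance. Transmissions have period $T$. The local estimate $x^k$ at time $kT$ satisfies
$$x^{k+1}=\Lambda x^k+\eta^k,\qquad\Lambda=e^{AT},$$
where $x^0$ and all $\eta^k$ lie in known bounded sets. The encoder sees $x^k$, and the decoder sees only the packets.

**Assumption 1.** Every eigenvalue of $\Lambda$ has geometric multiplicity at most $r$.

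Equivalently, $(\Lambda,H)$ is observable for some output matrix $H$ with $r$ rows.

### B. The dynamic quantization scheme

**Definition 1.** A *design* with $p$ generators is a triple $(G,F,N)$, where $G\in\mathbb R^{n\times p}$ has rank $n$, $F\in\mathbb R^{p\times p}$ satisfies $\Lambda G=GF$, and $N=\operatorname{diag}(N_1,\dots,N_p)$ has positive integer entries, called *levels*. The design is *admissible* if
$$\varrho(|F|N^{-1})<1.\tag{1}$$
Its alphabet size is $M:=\prod_iN_i$.

Column $j$ of $F$ expresses the image of generator $j$ in terms of the generators. A generator with level $1$ costs no bits.

A design is run as follows. Fix a right inverse $G^\dagger$ of $G$ and an initial center $x_c^0$, and put $\xi^0:=G^\dagger(x^0-x_c^0)$. Choose strictly positive vectors $L^0$ and $\beta$ that bound all possible values of $|\xi^0|$ and $|G^\dagger\eta^k|$, respectively.

At step $k$, the encoder divides each $[-L_i^k,L_i^k]$ into $N_i$ equal intervals and reports one that contains $\xi_i^k$. This is one of $M$ messages, or $\log_2M$ bits. Let $\hat\xi^k$ be the vector of midpoints. The decoded state is $x_d^k:=x_c^k+G\hat\xi^k$. Both sides then set
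$$x_c^{k+1}=\Lambda x_d^k,\qquad L^{k+1}=|F|N^{-1}L^k+\beta.\tag{2}$$
On seeing $x^{k+1}$, the encoder sets $\xi^{k+1}=F(\xi^k-\hat\xi^k)+G^\dagger\eta^k$.

For $G=I$, $F=\Lambda$ and equal levels, (2) is the set-based update of [3] with a constant input bound, and (1) is the condition of [3, Theorem 2].

**Lemma 1.** For all $k$, we have $x^k=x_c^k+G\xi^k$ and $|\xi^k|\le L^k$. The ranges $L^k$ are bounded if and only if the design is admissible. In that case $x^k-x_d^k$ is bounded.

*Proof.* The first statement follows by induction from $\Lambda G=GF$ and $|\xi^k-\hat\xi^k|\le N^{-1}L^k$. If (1) holds, then $L^k$ is bounded, and so is $x^k-x_d^k=G(\xi^k-\hat\xi^k)$. Otherwise, a nonnegative left Perron vector $y$ of $|F|N^{-1}$ gives $y^TL^{k+1}\ge y^TL^k+y^T\beta$, with $y^T\beta>0$. ∎

### C. Objective and approach

The *overhead* of a design is $\log_2M-h(\Lambda)$. Let $\Delta_r(n,p)$ be the least overhead of an admissible design with at most $p$ generators, in the worst case (supremum) over all $n\times n$ matrices $\Lambda=e^{AT}$ that satisfy Assumption 1.

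**Theorem 1.** There are absolute constants $c,C>0$ such that, for all $n\ge2$ and $1\le r\le n\le p$,
$$\Delta_r(n,p)\le\frac r2\log_2\frac nr+C\Big(r+\frac{n^3}{p^2}\Big),\tag{3}$$
$$\Delta_r(n,p)\ge c\,\frac{n^3}{p^2},\tag{4}$$
$$\Delta_r(n,p)\ge\frac r2\log_2n-\frac{3r}2\log_2(r\log_2n)-Cr.\tag{5}$$

**Corollary 1.** Fix $r$ and let $n\to\infty$. Uniformly in $p\ge n$,
$$\Delta_r(n,p)=\Theta(n^3/p^2+\log n).$$
In particular, $\Delta_r(n,p)=O(\log n)$ if and only if $p=\Omega(n^{3/2}/\sqrt{\log n})$. For $p\ge n^{3/2}$, we have $\Delta_r(n,p)=(r/2+o(1))\log_2n$.

The construction behind (3) uses $O(n)$ complex poles at distance $\epsilon$ from the unit circle. Each pole needs a fan of $O(\epsilon^{-1/2})$ generators, and keeping that distance costs $O(n\epsilon)$ bits. Eliminating $\epsilon$ gives the term $n^3/p^2$. We prove (3) in Section IV, and (4) and (5) in Section V.

## IV. Set-based dynamic quantization with additional generators

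For $0<\epsilon\le1/8$, put $R:=1-\epsilon$, $\delta:=\epsilon/4$ and $K:=\lceil8\pi/\epsilon\rceil$. For $1\le l\le K$ and $m\ge0$, define
$$\zeta_l:=Re^{2\pi\mathrm il/K},\qquad\varphi_{l,m}(z):=\Big(\frac{\delta}{z-\zeta_l}\Big)^m.$$
The main step is an exact identity for $\Lambda$ that has both few terms and small weight. It holds however the eigenvalues cluster. Its proof is in Appendix A.

**Lemma 2.** Let all eigenvalues of $\Lambda\in\mathbb R^{n\times n}$ have modulus at least $1$, and put $Q:=R^{-2n}|\det\Lambda|$. There are integers $J\le C\epsilon^{-3/2}$ and $m_1,\dots,m_K$ with $\sum_lm_l\le C(n+1/\epsilon)$, and complex coefficients, such that
$$\Lambda=\sum_{j=0}^Ja_j\Lambda^{-j}+\sum_{l=1}^K\sum_{m=1}^{m_l}a_{l,m}\varphi_{l,m}(\Lambda),\tag{6}$$
where $\sum_j|a_j|\le Q/\sqrt\epsilon$ and $\sum_{l,m}|a_{l,m}|\le Q$.

**Proposition 1.** Suppose in addition that $\Lambda$ is cyclic and $\epsilon\ge1/(8n)$. Then there is an admissible design with at most $Cn/\sqrt\epsilon$ generators and $M\le3Q/\sqrt\epsilon$. Only one of its levels exceeds $1$.

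*Proof.* Let $g$ be a cyclic vector. As generators, take $\Lambda^{-j}g$ for $0\le j\le J$, and the fans of $v_{l,m}:=\varphi_{l,m}(\Lambda)g$ for $1\le m\le m_l$. Their number is $J+1+q\sum_lm_l\le Cn/\sqrt\epsilon$. We define the columns of $F$ as follows.

- For $j\ge1$, the image of $\Lambda^{-j}g$ is the generator $\Lambda^{-j+1}g$.
- We have $\Lambda v_{l,m}=\zeta_lv_{l,m}+\delta v_{l,m-1}$, with $v_{l,0}=g$. By (F2), the image of each fan member is a combination with weight less than $1$.
- Apply (6) to $g$ and take real parts. By (F1), $\Lambda g$ is a combination with weight at most $Q/\sqrt\epsilon+16Q/15<2Q/\sqrt\epsilon$.

The span of the generators is invariant under $\Lambda$ and contains $g$, so $G$ has rank $n$.

Give $g$ the level $\lceil2Q/\sqrt\epsilon\rceil\le 3Q/\sqrt\epsilon$, and every other generator the level $1$. All column sums of $|F|N^{-1}$ are at most $1$. Equality holds only for the generators $\Lambda^{-j}g$ with $j\ge1$, and these reach $g$ within $J$ steps. Hence all column sums of $(|F|N^{-1})^{J+1}$ are less than $1$, which gives (1). ∎

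*Proof of (3).* Designs on complementary invariant subspaces combine by direct sum, and their numbers of generators and bits add. Fix $0<\epsilon\le1/8$.

On the spectral subspace of the eigenvalues with modulus less than $1-\epsilon$, take a complex Jordan basis, scaled so that the nonzero off-diagonal entries equal $\epsilon/4$. The fans of these vectors span the real subspace. By (F2), they form an admissible design with all levels equal to $1$.

By Assumption 1 and the rational canonical form, the rest of $\Lambda$ is a direct sum of at most $r$ real cyclic blocks $\Lambda_j$, of sizes $n_j$. Apply Proposition 1 to $\Lambda_j/(1-\epsilon)$ with parameter $\epsilon_j:=\max\{\epsilon,1/(8n_j)\}$. Multiplying the resulting $F$ by $1-\epsilon$ gives an admissible design for $\Lambda_j$. It has at most $Cn_j/\sqrt\epsilon$ generators and uses at most
$$h(\Lambda_j)+\tfrac12\log_2n_j+C(1+n_j\epsilon)$$
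bits.

Concavity of the logarithm and monotonicity of $t\log(en/t)$ on $(0,n]$ give $\sum_j\log_2n_j\le r\log_2(en/r)$. The whole design therefore has at most $C_1n/\sqrt\epsilon$ generators, for an absolute constant $C_1$. Its overhead is at most $\frac r2\log_2(n/r)+C(r+n\epsilon)$. If $(C_1n/p)^2\le1/8$, this choice of $\epsilon$ proves (3).

Otherwise $n\le Cn^3/p^2$, so an overhead of $O(n)$ suffices. Let $G$ be a real Jordan basis with sufficiently small couplings, and put $N_i:=\lfloor\sqrt2|\lambda_i|\rfloor+1$. All column sums of $|F|N^{-1}$ are then less than $1$, and the overhead is at most $n\log_23$. ∎

## V. Lower bounds on the bit rate

Both lower bounds start from the same normalization.

**Lemma 3.** For every admissible design, there are a real matrix $S$, an entrywise positive matrix $P$ and a positive vector $u$ such that
$$|S|\le P,\qquad Pu=P^Tu=u,$$
and the restriction of $NS$ to some invariant subspace is similar to $\Lambda$. Every complex matrix $X$ with $|X|\le P$ satisfies $\|X\|\le1$.

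*Proof.* Since $F^TG^T=G^T\Lambda^T$ and $G^T$ is injective, a restriction of $F^T$ is similar to $\Lambda^T$, and hence to $\Lambda$.

Put $S_0:=N^{-1}F^T$. By (1) and continuity, adding a suitable positive constant to all entries of $|S_0|$ gives a matrix $P_0$ with spectral radius $1$. Let $y$ and $y'$ be its right and left Perron vectors. Conjugate $S_0$ and $P_0$ by $\operatorname{diag}(\sqrt{y'_i/y_i})$, which commutes with $N$. This gives $S$ and $P$, with $u_i=\sqrt{y_iy_i'}$.

Finally, $P^TPu=u$ with $u>0$ gives $\|P\|=1$, and $|X|\le P$ implies $\|X\|\le\|P\|$. ∎

### A. A limited number of generators

A small matrix dominated by $P$ cannot rotate vectors slowly without shrinking them. For a single eigenvalue, this phenomenon goes back to Dmitriev and Dynkin [12]. We need a version that counts directions, which is proved in Appendix B.

**Lemma 4.** Let $P$ be as in Lemma 3, of size at most $p$. Let $X$ be real with $|X|\le P$, let $\ell\ge1$ be an integer, and put $\theta:=\pi/(2\ell)$. Then
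$$\mathcal E:=I-\tfrac12\big(e^{-\mathrm i\theta}X+e^{\mathrm i\theta}X^T\big)$$
is positive semidefinite and has at most $8p/\ell$ eigenvalues in $[0,1/(2\ell^2)]$.

**Theorem 2.** Let $1\le d\le p$, $\ell:=\lceil16p/d\rceil$ and $\theta:=\pi/(2\ell)$. Suppose that $\Lambda$ has $d$ eigenvalues, counted with algebraic multiplicity, on the ray $\{te^{\mathrm i\theta}:t\ge1\}$. Then every admissible design with at most $p$ generators satisfies
$$\ln M\ge\frac{d}{16\ell^2}\ge\frac{d^3}{4624\,p^2}.$$
This remains true if the levels are arbitrary real numbers $N_i\ge1$.

*Proof.* Lemma 3 does not use integrality. Put $Y:=\frac12(e^{\mathrm i\theta}N^{-1}+S)$. The matrix $NY=\frac12(e^{\mathrm i\theta}I+NS)$ has $d$ eigenvalues of modulus at least $1$. The product inequalities of Weyl and Horn [13, Section 3.3] give
$$1\le\prod_{j\le d}\sigma_j(NY)\le\prod_{j\le d}\sigma_j(N)\sigma_j(Y)\le M\prod_{j\le d}\sigma_j(Y).\tag{7}$$

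Form $\mathcal E$ with $X=N^{-1}S$, and let $e_1\le e_2\le\cdots$ be its eigenvalues. Since $N^{-2}\preceq I$ and $S^TS\preceq I$,
$$Y^*Y=\tfrac14(N^{-2}+S^TS)+\tfrac12(I-\mathcal E)\preceq I-\tfrac12\mathcal E.$$
Thus $\sigma_j(Y)\le\exp(-e_j/4)$, and (7) gives $4\ln M\ge e_1+\dots+e_d$.

By Lemma 4, at least $d-8p/\ell\ge d/2$ of these eigenvalues exceed $1/(2\ell^2)$. This proves the first inequality. The second follows from $\ell\le17p/d$. ∎

*Proof of (4).* Let $d=\lfloor n/2\rfloor$. Take a real block diagonal $\Lambda$ with eigenvalues $t_je^{\pm\mathrm i\theta}$, for distinct $t_1,\dots,t_d>1$. Add the eigenvalue $1/2$ if $n$ is odd. This matrix has simple spectrum and a real logarithm. Moreover, $h(\Lambda)\to0$ as all $t_j\to1$, so Theorem 2 gives (4). ∎

**Remark 1.** Theorem 2 also bounds the average rate when the levels vary periodically. If the ranges stay bounded, (2) has a positive periodic solution. By Hölder's inequality, the entrywise geometric means over one period satisfy $|F|\tilde N^{-1}\tilde L<\tilde L$. Hence the real levels $\tilde N$ satisfy (1).

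### B. Arbitrarily many generators

Following Gluskin, Meyer, Pajor and Bourgain [7], we choose the spectrum at random. Here it must defeat all matrix-valued filters at once, because a design may quantize many coefficients.

Let $n\ge2r$, $d:=\lfloor n/(2r)\rfloor$ and $\kappa:=\lceil r\log_2n\rceil$. Write $\psi(X)$ for the $r$-th smallest singular value of $X$, and $\operatorname{av}$ for the mean over the circle $|w|=e^{-1/n}$. Let $\mathcal F$ be the set of power series $X(w)=\sum_{m\ge0}X_mw^m$ with real $\kappa\times\kappa$ coefficients and $\sum_{m,a,b}|(X_m)_{ab}|\le2\kappa$. The next lemma is proved in Appendix C.

**Lemma 5.** There are points $w_1,\dots,w_d$ on this circle such that the $2d$ numbers $w_j,\bar w_j$ are distinct and, for every $X\in\mathcal F$,
$$\operatorname{av}\psi(X)\le\frac1d\sum_{j=1}^d\psi(X(w_j))+C\kappa\sqrt{\frac{\ln n}{d}}.$$

**Theorem 3.** Let $\Lambda\in\mathbb R^{n\times n}$ have each $1/w_j$ as an eigenvalue of geometric multiplicity $r$. Then every admissible design, with any number of generators, satisfies
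$$M^{1/r}\ge c\,\sqrt n\,(r\log_2n)^{-3/2}.$$

*Proof.* We may assume $M<n^r$. The number $t$ of levels that exceed $1$ is then at most $\log_2M\le\kappa$. Also $t\ge1$, since $NS$ has an eigenvalue outside the unit disc and $\|S\|\le1$. List these $t$ generators first, and partition $S$, $P$ and $u$ accordingly. Put
$$D:=\operatorname{diag}(N_1^{-1},\dots,N_t^{-1}),\qquad\Phi(w):=wS_{11}+w^2S_{12}(I-wS_{22})^{-1}S_{21}.$$
Terms involving an empty block are omitted.

Since $P$ is positive, $\varrho(P_{22})<1$. The entrywise absolute values of the Taylor coefficients of $\Phi$ sum to at most
$$\hat P:=P_{11}+P_{12}(I-P_{22})^{-1}P_{21}.$$
Eliminating $u_2$ gives $\hat Pu_1=\hat P^Tu_1=u_1$, so $\|\hat P\|=1$. Hence $\|\Phi(w)\|\le1$ for $|w|\le1$, and the entries of $\hat P$ sum to at most $t$. It follows that
$$X:=\operatorname{diag}(D-\Phi,\ I_{\kappa-t})\in\mathcal F.$$

Suppose $NSv=v/w_j$. The second block row gives $v_2=w_j(I-w_jS_{22})^{-1}S_{21}v_1$, and the first then gives $(D-\Phi(w_j))v_1=0$. Since $v_1$ determines $v$, this kernel has dimension at least $r$. Thus $t\ge r$, and $\psi(X(w_j))=0$ for all $j$.

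It remains to bound $\operatorname{av}\psi(X)$ from below. Note that $\|D\|\le1/2$. Put $E:=(I-D^2)^{-1/2}$ and consider the matrix Möbius transform
$$\Xi:=E(D-\Phi)(I-D\Phi)^{-1}E^{-1}.$$
The identity
$$\|E(x-Dy)\|^2-\|E(Dx-y)\|^2=\|x\|^2-\|y\|^2,$$
applied with $y=\Phi(w)x$, shows that $\|\Xi(w)\|\le1$ on the unit disc. Consequently $\psi(\Xi)\ge|\det\Xi|^{1/r}$.

Now $D-\Phi=E^{-1}\Xi E(I-D\Phi)$. The smallest singular values of $E^{-1}$, $E$ and $I-D\Phi$ are at least $\sqrt3/2$, $1$ and $1/2$, respectively. Therefore
$$\psi(X)\ge\min\{1,\psi(D-\Phi)\}\ge\tfrac13|\det\Xi|^{1/r}.$$
The right-hand side is subharmonic, and $\det\Xi(0)=\det D=1/M$. Hence $\operatorname{av}\psi(X)\ge\frac13M^{-1/r}$. Lemma 5 and $d\ge n/(4r)$ complete the proof. ∎

*Proof of (5).* If $n<2r$, the right-hand side of (5) is negative for $C\ge1$, and (4) suffices. Otherwise, let $\Lambda$ be block diagonal, with $r$ copies of a real block with eigenvalues $1/w_j,1/\bar w_j$ for each $j$. Choose any remaining eigenvalues distinct and in $(0,1)$. This matrix has a real logarithm, satisfies Assumption 1, and has $h(\Lambda)\le\log_2e$. Theorem 3 gives (5), which completes the proof of Theorem 1. ∎

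### C. Comparison

Designs with $p=n$ include the scheme of [3] in every coordinate system and with every allocation of levels to the axes. By (3) and (4), their worst-case overhead is $\Theta(n)$. Since Theorem 2 allows real levels, this loss is not caused by rounding.

The simplest way to add generators is a delay line $g,\Lambda^{-1}g,\dots,\Lambda^{-(p-1)}g$, with $g$ cyclic and only $g$ quantized. This corresponds to the finite error-feedback filters of [4]. If $\Lambda g=\sum_{j<p}a_j\Lambda^{-j}g$, condition (1) reads
$$M>\sum_j|a_j|.\tag{8}$$

Take a cyclic $\Lambda$ whose only eigenvalues are a conjugate pair on the unit circle. Then $1-\sum_ja_jw^{j+1}$ has a zero of multiplicity at least $n/2$ on that circle. By [14, Theorem 4.1], a polynomial of degree at most $p$, with complex coefficients bounded by $1$ and constant term $b_0$, has at most $C\sqrt{p(1-\ln|b_0|)}$ zeros at $1$. Dividing by $M$ and rotating the variable gives $\ln M\ge cn^2/p-1$.

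With $p=n^{3/2}$, a delay line therefore needs $\Omega(\sqrt n)$ bits for this plant. The design of Section IV needs at most $\frac12\log_2n+C$.

## VI. Numerical example

An additional generator can already help in dimension two. Let
$$\Lambda=0.8\begin{bmatrix}1&-1\\1&1\end{bmatrix},\qquad h(\Lambda)=\log_21.28\approx0.36.$$
Here $\varrho(|\Lambda|)=1.6$, so the scheme of [3] needs two levels per axis, or two bits.

No design with two generators works with one bit. Its matrix $F$ would have trace $1.6$ and determinant $1.28$, so $|F_{12}F_{21}|\ge0.64$. With levels $(2,1)$, condition (1) requires $s:=1-|F_{22}|>0$ and
$$2>|F_{11}|+\frac{|F_{12}F_{21}|}{s}\ge0.6+s+\frac{0.64}{s}\ge2.2,$$
which is impossible.

With three generators, take
$$G=\begin{bmatrix}1&0.625&0\\0&-0.625&-0.78125\end{bmatrix},\qquad F=\begin{bmatrix}0.8&1&0\\0&0&1\\-1.024&0&0\end{bmatrix},$$
and $N=\operatorname{diag}(2,1,1)$. Then $\Lambda G=GF$, and (8) holds because $1.824<2$. One bit per transmission suffices.

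## VII. Conclusions

For time-invariant zonotopic quantizers of the form (2) and a fixed number of outputs, the worst-case overhead over the data-rate theorem is $\Theta(n^3/p^2+\log n)$ bits per transmission. The first term can be removed by keeping about $n^{3/2}$ generators, while the second persists for any number. The lower bounds concern this class of schemes, not arbitrary encoders. We have not optimized the constants or controlled the conditioning of $G$. The trade-off under a prescribed bound on the quantization error remains open.

## Appendix

### A. Proof of Lemma 2

Let $\Gamma$ be the circle $|z|=R$. Let $\mathcal R$ be the set of rational functions that vanish at infinity and have all their poles in $|z|<R$. For $f\in\mathcal R$, put
$$[f]:=\frac1{\pi\delta}\int_\Gamma|f(t)|\,|dt|.$$
Let $\mathcal K$ be the closed complex absolutely convex hull of all $\varphi_{l,m}(\Lambda)$ with $m\ge1$. It is compact, since $\varrho(\varphi_{l,1}(\Lambda))\le1/4$.

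For $0<s<1$, define the Blaschke product
$$B_s(z):=\prod_{j=1}^n\frac{s(z-\lambda_j)}{\bar\lambda_jz-s^2}.$$
It has modulus $1$ on $|z|=s$, and its poles lie in $|z|\le s^2$. Also $|B_s(\infty)|=s^n/|\det\Lambda|$, and $B_s(\Lambda)=0$ by the Cayley–Hamilton theorem.

*Step 1: $f(\Lambda)\in[f]\,\mathcal K$ for every $f\in\mathcal R$.* Divide $\Gamma$ into $K$ equal arcs $\Gamma_l$ centered at the points $\zeta_l$. Each arc has length between $\delta/2$ and $\delta$, so $|t-\zeta_l|\le\delta/2$ on $\Gamma_l$. For $|z|\ge R+\delta$, Cauchy's formula gives
$$f(z)=\frac1{2\pi\mathrm i}\oint_\Gamma\frac{f(t)\,dt}{z-t}=\sum_{l}\sum_{m\ge1}\frac{\varphi_{l,m}(z)}{2\pi\mathrm i\delta}\int_{\Gamma_l}f(t)\Big(\frac{t-\zeta_l}\delta\Big)^{m-1}dt.$$
This expansion has weight at most $[f]$ and converges uniformly near the spectrum of $\Lambda$. The claim follows.

*Step 2: the local size of $B_R$.* Let $D_l$ be the closed disc of radius $3\delta$ about $\zeta_l$, and put $U_l:=\max_{D_l}\big|\ln|B_R|\big|$. We show that
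$$\sum_lU_l\le Cn.\tag{9}$$

Let $b$ be one factor of $B_R$, with zero $\lambda$ and pole $\lambda'$. Both lie at distance at least $R\epsilon\ge3.5\delta$ from $\zeta_l$. Each of $|z-\lambda|$ and $|z-\lambda'|$ therefore varies on $D_l$ by a factor of at most $13$. Hence
$$\Big|\frac{b'(z)}{b(z)}\Big|=\frac{|\lambda-\lambda'|}{|z-\lambda|\,|z-\lambda'|}$$
varies there by a factor of at most $169$. Since $|b|=1$ on $\Gamma_l$, integration along radii of $D_l$ gives
$$\max_{D_l}\big|\ln|b|\big|\le C\delta\min_{\Gamma_l}|b'|\le C\int_{\Gamma_l}|b'|\,|dt|.$$
The last integrals sum to $2\pi$, because $b$ maps $\Gamma$ bijectively onto the unit circle. Summing over the $n$ factors proves (9).

*Step 3: poles of high order are redundant.* Fix $l$ and $m\ge2$, and abbreviate $\zeta=\zeta_l$, $\varphi=\varphi_{l,m}$ and $U=U_l$. Let $\zeta'$ be the point of the segment $[0,\zeta]$ at distance $\epsilon$ from $\zeta$. Put
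$$\Psi(z):=B_R(z)\,\frac{\delta}{z-\zeta'}.$$
On $D_l$, this function is analytic and satisfies $e^{-U}/7\le|\Psi|\le e^U$.

Let $\Pi$ be the principal part of $\varphi/\Psi$ at $\zeta$, and put $f:=\varphi-\Psi\Pi$. The singularity of $f=\Psi(\varphi/\Psi-\Pi)$ at $\zeta$ is removable. Thus $f$ is analytic on $D_l$ and belongs to $\mathcal R$. Since $\Psi(\Lambda)=0$, we have $f(\Lambda)=\varphi(\Lambda)$.

Write $\Pi$ as the Cauchy integral of $\varphi/\Psi$ over $|t-\zeta|=2\delta$, where $|\varphi|=2^{-m}$. This gives
$$|\Pi(z)|\le42\cdot2^{-m}e^U\frac{\delta}{|z-\zeta|}\qquad\text{for }|z-\zeta|\ge3\delta.$$
Hence $|f|\le15\cdot2^{-m}e^{2U}$ on the boundary of $D_l$, and so on all of $D_l$.

For $z\in\Gamma\setminus D_l$, we have $|z-\zeta'|\ge\epsilon=|\zeta-\zeta'|$, so $|\Psi(z)|\le2\delta/|z-\zeta|$. We also have $|\varphi(z)|\le4\cdot2^{-m}\delta^2/|z-\zeta|^2$ there. Altogether,
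$$|f(z)|\le C2^{-m}e^{2U}\min\{1,\delta^2/|z-\zeta|^2\}\qquad\text{on }\Gamma,$$
and therefore $[f]\le C2^{-m}e^{2U}$.

Choose $m_l:=\lceil C_2+3U_l\rceil$, with a sufficiently large absolute constant $C_2$. By (9), $\sum_lm_l\le C(n+1/\epsilon)$. By Step 1, $\varphi_{l,m}(\Lambda)\in\frac12\mathcal K$ whenever $m>m_l$.

Let $\mathcal K_0$ be the absolutely convex hull of the finitely many $\varphi_{l,m}(\Lambda)$ with $1\le m\le m_l$. The support functions of the two sets are finite and nonnegative, and they satisfy $s_{\mathcal K}\le\max\{s_{\mathcal K_0},\frac12s_{\mathcal K}\}$. Thus $s_{\mathcal K}\le s_{\mathcal K_0}$, and $\mathcal K=\mathcal K_0$.

*Step 4: the identity.* We start with the dilation argument from Nikolski's proof of Schäffer's bound [15]; see also [9]. Put $s:=R^2$ and expand
$$f_0(z):=z\Big(1-\frac{B_s(z)}{B_s(\infty)}\Big)=\sum_{j\ge0}a_jz^{-j},\qquad|z|\ge s.$$
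Then $f_0(\Lambda)=\Lambda$. Parseval's identity for $B_s/B_s(\infty)$ on $|z|=s$ gives $\sum_j|a_j|^2s^{-2j-2}\le Q^2$. Hence $|a_j|\le QR^{2j}$. By the Cauchy–Schwarz inequality, $\sum_j|a_j|\le Q/\sqrt{1-s^2}\le Q/\sqrt\epsilon$.

Take $J:=\lceil\epsilon^{-1}\ln(8/\epsilon^2)\rceil\le C\epsilon^{-3/2}$. The tail $f_1:=\sum_{j>J}a_jz^{-j}$ belongs to $\mathcal R$ and is bounded by $QR^J/\epsilon$ on $\Gamma$. Thus $[f_1]\le8QR^J/\epsilon^2\le Q$. Steps 1 and 3 give $f_1(\Lambda)\in Q\mathcal K_0$, which proves (6). ∎

### B. Proof of Lemma 4

For each ordered pair $(i,j)$, draw two arcs from $i$ to $j$, with signs $\pm1$ and flows $u_iu_j(P_{ij}\pm X_{ij})/2\ge0$. The inflow and the outflow at vertex $i$ both equal $u_i^2$. The flow is therefore a sum of flows $\alpha_\gamma\ge0$ around simple directed cycles $\gamma$, including loops.

Given a complex vector $v$, write $v_i=u_ix_i$ and put
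$$m_\gamma:=\sum_{i\in\gamma}|x_i|^2,\qquad e_\gamma:=\frac12\sum_{(i,j,\pm)\in\gamma}\big|x_i\mp e^{-\mathrm i\theta}x_j\big|^2.$$
Expanding the squares gives
$$\|v\|^2=\sum_\gamma\alpha_\gamma m_\gamma,\qquad v^*\mathcal Ev=\sum_\gamma\alpha_\gamma e_\gamma.$$
In particular, $\mathcal E\succeq0$. Call a cycle *short* if its length is at most $\ell$, and *long* otherwise.

For a short cycle of length $t$, $e_\gamma$ is the quadratic form of the Hermitian part of $I-e^{-\mathrm i\theta}Z$, where $Z$ is a signed cyclic permutation matrix. This matrix is orthogonal and $Z^t=\pm I$. The arguments of its eigenvalues are thus multiples of $\pi/t\ge2\theta$, so each differs from $\theta$ by at least $\theta$. Hence
$$e_\gamma\ge(1-\cos\theta)\,m_\gamma\ge m_\gamma/\ell^2.\tag{10}$$

For a long cycle through $i$, each of the next $\ell$ vertices $j$ satisfies $|x_i|\le|x_j|+\sqrt{2\ell e_\gamma}$, by the triangle and Cauchy–Schwarz inequalities. Squaring and averaging over $j$ gives
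$$|x_i|^2\le2m_\gamma/\ell+4\ell e_\gamma.\tag{11}$$

Let $\nu_i$ be the sum of $\alpha_\gamma$ over the long cycles through $i$. Let $V$ be the spectral subspace of $\mathcal E$ for $[0,1/(2\ell^2)]$. For a unit vector $v\in V$, (10) and (11) give, respectively,
$$\sum_i\nu_i|x_i|^2\ge\frac12,\qquad\nu_i|x_i|^2\le\frac4\ell\quad\text{for every }i.$$
The second inequality says that the linear functional $v\mapsto\sqrt{\nu_i}\,x_i$ on $V$ has squared norm at most $4/\ell$. Summing the first inequality over an orthonormal basis of $V$ now gives $\frac12\dim V\le4p/\ell$. ∎

### C. Proof of Lemma 5

We use Maurer's contraction inequality [16]. Let $\phi$ be $1$-Lipschitz on a Euclidean space, and let $(y_1,\dots,y_d)$ range over a countable family of tuples of vectors. Then, for independent uniform signs,
$$\mathbb E\sup\sum_j\varepsilon_j\phi(y_j)\le\sqrt2\,\mathbb E\sup\sum_{j,a}\varepsilon_{ja}(y_j)_a.$$

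The function $\psi$ is $1$-Lipschitz in the Frobenius norm, and $\mathcal F$ is separable in the uniform norm. Choose the $w_j$ independently and uniformly on the circle, and put
$$Z:=\sup_{X\in\mathcal F}\Big(\operatorname{av}\psi(X)-\frac1d\sum_j\psi(X(w_j))\Big).$$
Apply symmetrization and then Maurer's inequality. What remains is the supremum of a linear functional over the $\ell_1$ ball $\mathcal F$ of radius $2\kappa$. Hence
$$\mathbb EZ\le\frac{4\sqrt2\,\kappa}{d}\ \mathbb E\sup_{a,b\le\kappa,\ m\ge0}\Big|\sum_{j=1}^d\big(\varepsilon_{jab}\operatorname{Re}w_j^m+\varepsilon'_{jab}\operatorname{Im}w_j^m\big)\Big|.$$

Given the $w_j$, each sum is sub-Gaussian with variance parameter at most $d$. The expected maximum over $m<n^2$ is therefore at most $\sqrt{2d\ln(2\kappa^2n^2)}$. For $m\ge n^2$, each sum has modulus at most $2de^{-n}\le1$. Thus $\mathbb EZ\le C\kappa\sqrt{\ln n/d}$.

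The event $Z\le\mathbb EZ$ has positive probability, and the numbers $w_j,\bar w_j$ are almost surely distinct. ∎
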